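# Exact almost complete bounds for the conditional density and the conditional mode in the single functional index model with a known index and responses missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the conditional density, uniformly on a compact interval, and the conditional mode of a real response at a fixed curve. The functional index and the Hölder parameters are known, and responses are missing at random. For independent and identically distributed (i.i.d.) data we determine the smallest almost complete error bound over the Hölder class, constant included, for every smoothness $\beta>0$ and every positive small ball probability. We do the same for a mode that is flat of unknown order $j<\beta$. Optimality holds in a strong form: if the constant is lowered, every estimator fails for some fixed model. The upper bounds extend, with the same constants and a rate computed from the observed design, to arbitrarily dependent covariates and missingness indicators. For this, each observed response must follow the model given the past, and enough responses must be observed near the curve.

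**Keywords:** functional single index, missing at random, conditional mode, almost complete convergence, optimal recovery, small ball probability

**JEL:** C13, C14, C22

## 1. Introduction

In a single functional index model, a curve $X$ acts on a real response $Y$ through one scalar product $\langle X,\theta\rangle$. Often all the curves are recorded while some responses are lost. The loss is at random (MAR) when, given the index, it carries no information about the response. When the conditional law is skewed or has several peaks, its density and its mode are natural tools for prediction.

Mekkaoui, Kadiri and Rabhi (2023) studied a double kernel estimator in this setting, with $\theta$ given. Suppose that the density is Hölder of order $\alpha$ in the curve and of order $\beta$ in the response. Their Theorem 1 bounds the uniform error on a compact set by

$$O(h_n^{\alpha}+g_n^{\beta})+O_{a.co.}\left(\sqrt{\frac{\log n}{n g_n^2\phi_{\theta,x}(h_n)}}\right),\tag{1}$$

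where $h_n,g_n$ are bandwidths and $\phi_{\theta,x}$ is the small ball probability. Their Proposition 1 bounds the error for a mode of flatness order $j$ by the $j$-th root of (1).

The aim of this paper is to replace these bounds by the best possible ones. We construct different estimators and prove three results.

1. The uniform error for the density is at most $(1+\eta)r_n$ almost completely, for every $\eta>0$, where $r_n$ is the value of an extremal problem determined by the design (Theorem 1). For i.i.d. data the only design assumption is that responses are observed near the curve with positive probability. A version with a random rate needs neither stationarity nor mixing.
2. The same holds for a mode of unknown flatness order $j<\beta$, with a constrained extremal problem (Theorem 2). The order of the error is $r_n^{1-(j-1)/\beta}$, which is smaller than $r_n^{1/j}$.
3. For i.i.d. data, no estimator achieves either bound with a factor $c<1$ for all models in the class (Theorem 3).

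For example, let $\alpha=\beta=1$, with Lipschitz constants $A$ and $L$, and let $B$ be the maximum of the density. Suppose that a response is observed within index distance $h$ with probability $\sim ph$. Then (1) is at best of order $(\log n/n)^{1/5}$, whereas the exact bound is

$$r_n\sim\left(\frac{15\,ALB\log n}{pn}\right)^{1/4}.$$

The estimators use $\theta$ and the Hölder exponents and constants. They do not use the law of the design, the missingness mechanism, $B$ or $j$. We do not treat an unknown index or unknown smoothness.

## 2. Literature review

For complete independent samples, the order obtained by writing $g_n$ for $g_n^2$ in (1) is known. See Ferraty et al. (2006) and, for the single index model, Attaoui et al. (2011). Missing responses were treated by Ling et al. (2016) for ergodic functional data, and by Mekki et al. (2021) and Allal et al. (2024) under a single index. These works give orders of convergence or limit laws for particular kernel estimators. For finite dimensional covariates and quadratic losses, Efromovich (2007) found sharp minimax constants and Bertin et al. (2016) found adaptive rates.

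Exact constants in the uniform norm go back to Korostelev (1993). Donoho (1994a, 1994b) linked them to optimal recovery, and our kernels come from his duality argument. The closest results to Theorem 1 are those of Korostelev and Nussbaum (1999) for an unconditional density, Bertin (2004) for anisotropic classes in white noise, and Gaïffas (2007) for regression with a positive continuous design density. Korostelev (1996) obtained exact asymptotics under a large deviation criterion.

For the unconditional mode, Tsybakov (1990) found the minimax order in the non-degenerate case. Mokkadem and Pelletier (2003) gave exact rates for the maximiser of a kernel estimator, including at degenerate modes. Arias-Castro et al. (2022) found the minimax order under a growth condition alone. We know of no published optimal almost complete constant for the conditional density or the conditional mode.

Several other devices are borrowed. Recovery problems on the realised design appear in Armstrong and Kolesár (2018), and random rates under a martingale assumption in Delattre and Gaïffas (2011). Taylor interpolation between grid points is used by Gaïffas (2007). Replacing a multiple root by a simple root of a derivative is classical in numerical analysis, and the discretised Newton step is Le Cam's (see van der Vaart, 1998, Section 5.7). The lower bound combines a hypercube of hypotheses with a gliding hump construction.

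Section 3 describes the model and the estimators. Section 4 proves the upper bounds. Section 5 proves their optimality and gives confidence bands.

## 3. Model and estimator

### 3.1. The functional non-parametric framework

Let $x$ and $\theta\ne0$ be fixed elements of a Hilbert space. We observe $(X_i,\delta_i,\delta_iY_i)_{i\le n}$, where $\delta_i=1$ if $Y_i$ is recorded and $\delta_i=0$ otherwise. Put $U_i=\langle X_i-x,\theta\rangle$. Let $\mathcal G_i$ be the $\sigma$-field generated by $(U_l,\delta_l,\delta_lY_l)_{l<i}$ and $(U_i,\delta_i)$.

A *model* is a measurable family $F=(f_u)_{u\in\mathbb R}$ of probability densities. Throughout we assume:

$$\text{on }\{\delta_i=1\},\text{ the law of }Y_i\text{ given }\mathcal G_i\text{ has density }f_{U_i}.\tag{2}$$

For i.i.d. data, (2) follows from the MAR condition of Mekkaoui et al. (2023). In general it allows $X_i$ and $\delta_i$ to depend on earlier responses. The target is $f=f_0$, which is $f(\theta,\cdot,x)$ in their notation. We fix a compact interval $S$ and a compact interval $S'$ containing $S$ in its interior.

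### 3.2. The estimators

Fix positive numbers $\alpha,A,\beta,L$. Write $m=\lceil\beta\rceil-1$, $\gamma=\beta-m$, $a(u)=A|u|^\alpha$, $a_i=a(U_i)$ and

$$[\psi]_J=\sup_{v\ne v'\in J}\frac{|\psi^{(m)}(v)-\psi^{(m)}(v')|}{|v-v'|^\gamma},\qquad \operatorname{soft}(t,a)=\operatorname{sign}(t)(|t|-a)_+ .$$

The symbol $\|\cdot\|$ denotes the supremum norm.

**The extremal problem.** For a non-zero finite measure $\nu$ on $[0,\infty)$, let

$$\Psi_\nu(t)=\int(|t|-a)_+^2\,\nu(da).$$

This function is convex, and

$$\Psi_\nu(\kappa t)\ge\kappa^2\Psi_\nu(t)\qquad(\kappa\ge1).\tag{3}$$

For $s>0$, define $\varepsilon=\varepsilon(\nu,s)$ and $g=g(\nu,s)$ by $\varepsilon=g^\beta$ and $g\Psi_\nu(\varepsilon)=s$.

Let $J$ be $\mathbb R$ or a compact interval centred at $0$. Call $\psi$ *feasible* on $J$ if

$$[\psi]_J\le L,\qquad I_\nu(\psi):=\int_J\Psi_\nu(\psi(v))\,dv\le s.$$

For $0\le k\le m$, let $\omega_k^J(\nu,s)$ be the supremum of $\psi^{(k)}(0)$ over feasible $\psi$. The *starred* problem adds the constraints $\psi^{(l)}(0)=0$ for $1\le l<k$, and its value is $\omega_k^{*J}(\nu,s)$. We omit $J$ when $J=\mathbb R$.

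**Rounding the design.** Let $\hat\nu$ put mass $\delta_i$ at each $a_i$, and set $\hat\varepsilon=\varepsilon(\hat\nu,\log n)$ and $\hat g=\hat\varepsilon^{1/\beta}$. If $\hat\nu=0$, set $\hat\varepsilon=\infty$. Let $\tilde\varepsilon$ be the power of two in $(\hat\varepsilon/2,\hat\varepsilon]$, and put $\tilde g=\tilde\varepsilon^{1/\beta}$ and $D=\lceil(\log n)^{1/3}\rceil$.

Divide $[0,D\tilde\varepsilon]$ into $D^2$ equal bins. Count the indices with $\delta_i=1$ and $a_i$ in bin $l$, and round this count down to an element $N_l$ of

$$\{0\}\cup\{\lceil(1+1/D)^t\rceil:t=0,1,\dots\}.$$

*Retain* the first $N_l$ of these indices, and for each of them let $\tilde a_i$ be the right end of its bin. Let $\tilde\nu$ put unit mass at $\tilde a_i$ for every retained $i$. The list $(\tilde\varepsilon,N_1,\dots,N_{D^2})$ is called the *table*. It determines $\tilde\nu$.

**Kernel statistics.** Given $k$ and an integer $s$, take $g=g(\tilde\nu,s)$ and $J=[-\sqrt g,\sqrt g]$. Let $\psi$ attain $\omega_k^J(\tilde\nu,s)$, and let $\lambda/2$ be a Lagrange multiplier for the constraint $I_{\tilde\nu}\le s$ (see Lemma 2). One such pair is fixed for each table, $k$ and $s$. Extend $\psi$ by zero outside $J$ and put

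$$T_k(y;s)=\lambda\sum_{i\text{ retained}}\operatorname{soft}\big(\psi(Y_i-y),\tilde a_i\big).$$

The starred problem defines $T_k^*(y;s)$ in the same way.

**The density estimator.** Let $G$ be the grid dividing $S$ into $\lceil\log n/\tilde g\rceil$ equal parts. Put

$$s_0=\lceil\log n\rceil,\qquad \hat B=\max_{y\in G}T_0(y;s_0),\qquad \hat s=\lceil2\hat B\log(n/\tilde g)\rceil .$$

With $y'$ the point of $G$ nearest to $y\in S$, define

$$\hat f(y)=T_0(y';\hat s)+\sum_{k=1}^mT_k(y';s_0)\frac{(y-y')^k}{k!}.$$

Any estimator is set to $0$ if a step of its construction is undefined.

### 3.3. Assumptions on the functional variable

The following assumption is needed only for deterministic rates and for lower bounds.

**(H1)** The observations are i.i.d., and $\phi(h):=\mathbb P(\delta_1=1,|U_1|\le h)>0$ for all $h>0$.

Under (H1) we write $\nu_n=\mathbb E\hat\nu$, $\varepsilon_n=\varepsilon(\nu_n,\log n)$ and, from now on, $g_n=\varepsilon_n^{1/\beta}$. The function $\phi$ need not vary regularly, and the probability of observing a response may vanish at $x$.

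### 3.4. The non-parametric model

**(H2)** We have $[f]_{S'}\le L$ and $B:=\max_Sf>0$. Moreover $|f_u(y)-f(y)|\le A|u|^\alpha$ for all $y\in S'$ and all $u$ near $0$.

The two Hölder inequalities follow, for suitable $A$ and $L$, from condition (H2)(i) of Mekkaoui et al. (2023) imposed on $S'$.

## 4. Asymptotic study

A statement holds *almost completely* (a.co.) if the probabilities that it fails are summable in $n$. Constants $C$ may depend on the model, but not on $n$ or on the number $\varepsilon_0$ below.

### 4.1. Point-wise almost-complete convergence

Define

$$r_n(\nu)=\omega_0\Big(\nu,\ 2B\log\frac{n}{g(\nu,\log n)}\Big).$$

**THEOREM 1:** Assume (2) and (H2), and let $\eta>0$.

(i) There is $\varepsilon_0>0$ such that

$$\sum_n\mathbb P\Big(\hat\varepsilon\le\varepsilon_0,\ \sup_S|\hat f-f|>(1+\eta)\,r_n(\hat\nu)\Big)<\infty .$$

(ii) If (H1) also holds, then $r_n(\nu_n)\asymp\varepsilon_n\to0$ and

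$$\sum_n\mathbb P\Big(\sup_S|\hat f-f|>(1+\eta)\,r_n(\nu_n)\Big)<\infty .$$

**PROOF:** We work on the event $\{\hat\varepsilon\le\varepsilon_0\}$. In this section, $o(1)$ has a non-random bound that is arbitrarily small when $\varepsilon_0$ is small and $n$ is large. Since $\Psi_{\hat\nu}(t)\le nt^2$,

$$n^{-1/(2\beta+1)}\le\hat g\le1,\qquad \log n\le\log(n/\hat g)\le2\log n.\tag{4}$$

Let $\Delta=O(\tilde g/\log n)$ be the mesh of $G$. Taylor's formula gives

$$\sup_S|\hat f-f|\le\max_G|T_0(\cdot;\hat s)-f|+\sum_{k=1}^m\Delta^k\max_G|T_k(\cdot;s_0)-f^{(k)}|+L\Delta^\beta.\tag{5}$$

We control (5) through five lemmas. Fix a smooth function $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1/4,1/4]$ and supported in $[-1/2,1/2]$. The letter $\omega$ stands for either $\omega_k$ or $\omega_k^*$.

**LEMMA 1:** There are $R_0$ and $C$, depending only on $\beta$ and $L$, with the following properties. Let $g=g(\nu,s)$, and let $J=\mathbb R$ or $J=[-Rg,Rg]$ with $R\ge R_0$.

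(i) Every feasible $\psi$ satisfies $\|\psi^{(l)}\|\le Cg^{\beta-l}$ for $0\le l\le m$.

(ii) $C^{-1}g^{\beta-k}\le\omega^J(\nu,s)\le Cg^{\beta-k}$.

(iii) For $\kappa\ge1$, $\omega^J(\nu,s)\le\omega^J(\nu,\kappa s)\le\sqrt\kappa\,\omega^J(\nu,s)$. The same inequalities hold for $\varepsilon(\nu,\cdot)$.

(iv) If $\psi$ is feasible on $J=[-Rg,Rg]$, then $\psi\,\chi(\cdot/(Rg))/(1+CR^{-\gamma})$ is feasible on $\mathbb R$. Hence $\omega\le\omega^J\le(1+CR^{-\gamma})\omega$.

**PROOF:** (i) By translation and restriction it suffices to treat compact $J$. We use the standard interpolation inequality

$$\|\psi^{(l)}\|\le C\big(t^{-l}\|\psi\|+t^{\beta-l}[\psi]_J\big),\qquad 0<t\le|J|.$$

Suppose that $\|\psi\|\ge\kappa\varepsilon$, where $\kappa\ge2$ and $R\ge\kappa^{1/\beta}$. Scaling $\psi$ down, we may assume equality. Take $t=\kappa^{1/\beta}g$, and use the inequality with $l=1$ if $\beta>1$, or the Hölder condition if $\beta\le1$. It follows that $|\psi|\ge\kappa\varepsilon/2$ on an interval of length $cg$, with $c>0$ independent of $\kappa$. By (3), $I_\nu(\psi)\ge c\kappa^2s/4$, which is impossible for a large fixed $\kappa$. Thus $\|\psi\|\le C\varepsilon$, and interpolation with $t=g$ bounds the derivatives.

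(ii) The upper bound follows from (i). For small $c>0$, the function $c\varepsilon(v/g)^k\chi(v/g)$ is feasible and satisfies the starred constraints. This gives the lower bound.

(iii) If $\psi$ is feasible at level $\kappa s$, then $\psi/\sqrt\kappa$ is feasible at level $s$, by (3). The claim for $\varepsilon$ also follows from (3).

(iv) The cutoff does not increase $I_\nu$ and does not change derivatives at $0$. By (i) and Leibniz's formula, the product has seminorm at most $L+CR^{-\gamma}$. ∎

**LEMMA 2:** For compact $J$ as in Lemma 1, a maximiser $\psi$ and a multiplier $\lambda/2>0$ exist. Put

$$W(v)=\int\operatorname{soft}(\psi(v),a)\,\nu(da),\qquad e_1=\int_J\!\int a\,|\operatorname{soft}(\psi(v),a)|\,\nu(da)\,dv .$$

Then $\int_J W\psi=s+e_1$. Moreover, every $\varphi$ with $[\varphi]_J\le L$ (and with the starred constraints, in the starred problem) satisfies

$$\Big|\varphi^{(k)}(0)-\lambda\int_JW\varphi\Big|\le\omega^J-\lambda(s+e_1).\tag{6}$$

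In particular, $\lambda(s+e_1)\le\omega^J$.

**PROOF:** A maximiser exists by Lemma 1(i) and the Arzelà–Ascoli theorem. Let $\mathcal C$ be the convex symmetric set of functions $\varphi$ in the statement. Since $I_\nu$ is convex and $I_\nu(0)<s$, the Lagrange multiplier theorem gives $\lambda\ge0$ such that $\psi$ maximises $\varphi^{(k)}(0)-\frac\lambda2I_\nu(\varphi)$ over $\mathcal C$, and $\lambda(I_\nu(\psi)-s)=0$. As $\mathcal C$ contains all multiples of $v^k$, we have $\lambda>0$. Hence $I_\nu(\psi)=s$.

For $w=\operatorname{soft}(t,a)$ we have $wt=w^2+a|w|$, so $\int W\psi=s+e_1$. Differentiating along the segment from $\psi$ to $\varphi$ gives

$$\varphi^{(k)}(0)-\lambda\int W\varphi\le\psi^{(k)}(0)-\lambda\int W\psi .$$

Apply this to $\varphi$ and to $-\varphi$. ∎

**LEMMA 3:** At most $\exp(o(\log n))$ tables can occur on $\{\hat\varepsilon\le1\}$. On $\{\hat\varepsilon\le\varepsilon_0\}$, uniformly for $s\asymp\log n$, we have $g:=g(\tilde\nu,s)\asymp\hat g$ and

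$$\omega^{J}(\tilde\nu,s)\le(1+o(1))\,\omega(\hat\nu,s),\qquad J=[-\sqrt g,\sqrt g].$$

**PROOF:** By (4), $\tilde\varepsilon$ takes $O(\log n)$ values. Each of the $D^2$ counts takes $O(D\log n)$ values. This proves the first claim.

Rounding gives $\Psi_{\tilde\nu}\le\Psi_{\hat\nu}$, and also

$$\Psi_{\hat\nu}\big((t-\tilde\varepsilon/D)_+\big)\le(1+1/D)\Psi_{\tilde\nu}(t),\qquad0\le t\le D\tilde\varepsilon.$$

Use this when $t\ge\tilde\varepsilon/\sqrt D$, and use (3) when $t<\tilde\varepsilon/\sqrt D$. For $0\le t\le D\tilde\varepsilon$ we obtain

$$\Psi_{\hat\nu}\big((1-D^{-1/2})t\big)\le(1+1/D)\Psi_{\tilde\nu}(t)+\Psi_{\hat\nu}(\hat\varepsilon)/D.\tag{7}$$

For large $n$, the choice $t=4\hat\varepsilon$ yields $\Psi_{\tilde\nu}(4\hat\varepsilon)\ge\Psi_{\hat\nu}(\hat\varepsilon)$. So $\hat\varepsilon\le\varepsilon(\tilde\nu,\log n)\le4\hat\varepsilon$, and $g\asymp\hat g$ by Lemma 1(iii).

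By Lemma 1(iv), $\omega^J(\tilde\nu,s)$ is attained up to a factor $1+o(1)$ by a function $\psi$ that is feasible on $\mathbb R$ and has support of length at most $\sqrt D\,g$. Since $\|\psi\|\le C\hat\varepsilon$, inequality (7) applies and gives

$$I_{\hat\nu}\big((1-D^{-1/2})\psi\big)\le(1+CD^{-1/2})s.$$

Lemma 1(iii) completes the proof. ∎

For the starred problem we need the following notation:

$$\kappa(y)=\max_{1\le l<k}|f^{(l)}(y)|\,g^{l-\beta},\qquad q_y(v)=\chi(v/g)\sum_{1\le l<k}f^{(l)}(y)\frac{v^l}{l!}.$$

Both vanish if $k\le1$. By scaling,

$$[q_y]_{\mathbb R}\le C\kappa(y),\qquad\|q_y^{(l)}\|\le C\kappa(y)g^{\beta-l}\quad(0\le l\le m).\tag{8}$$

**LEMMA 4:** Fix $z\ge1$. Let $\mathcal T$ be a table that can occur on $\{\hat\varepsilon\le\varepsilon_0\}$, let $s\asymp\log n$ be an integer, and let $y\in S$. Then

$$\mathbb P\big(\text{the table is }\mathcal T,\ |T_k(y;s)-f^{(k)}(y)|>z\,\omega_k^J(\tilde\nu,s)\big)\le2\exp\Big(-\frac{z^2s}{2B+o(1)}\Big).$$

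The same bound holds for $T_k^*$ with the threshold $(z+C\kappa(y))\,\omega_k^{*J}(\tilde\nu,s)$.

**PROOF:** The table $\mathcal T$ fixes the bins, the counts $N_l$, and the pair $(\psi,\lambda)$. We define weights from $\mathcal T$ on the whole probability space. Suppose that $\delta_i=1$, that $a_i$ lies in bin $l$, and that fewer than $N_l$ earlier indices have these two properties. Then put $w_i=\operatorname{soft}(\psi,\tilde a_i)$, where $\tilde a_i$ is the right end of the bin. Otherwise put $w_i=0$.

Each $w_i$ is $\mathcal G_i$-measurable. By (2),

$$Z=\sum_{i\le n}\Big(w_i(Y_i-y)-\int w_i(v)f_{U_i}(y+v)\,dv\Big)$$

is a sum of martingale differences. They are bounded by $2\|\psi\|=o(1)$.

If $w_i(v)\ne0$, then $a_i\le\|\psi\|$ and $|v|\le\sqrt g$, so $f_{U_i}(y+v)\le B+o(1)$. Also $\sum_i\int w_i^2\le s$, because bin $l$ is used at most $N_l$ times. The predictable variance is therefore at most $(B+o(1))s$.

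Freedman's (1975) inequality states that $\mathbb P(|Z|>t)\le2\exp(-t^2/(2v+2ct))$ if the increments are bounded by $c$ and the predictable variance by $v$. Hence $\mathbb P(|Z|>zs)$ satisfies the asserted bound.

Now suppose that the table is $\mathcal T$ and $|Z|\le zs$. Then $T_k(y;s)=\lambda\sum_iw_i(Y_i-y)$ and $\sum_iw_i=W$. Since $a_i\le\tilde a_i$, (H2) gives

$$\Big|T_k(y;s)-\lambda\int W(v)f(y+v)\,dv\Big|\le\lambda zs+\lambda e_1 .$$

By (6) with $\varphi=f(y+\cdot)$, the total error is at most $\omega^J+(z-1)\lambda s\le z\omega^J$.

In the starred case take $\varphi=f(y+\cdot)-q_y$. It satisfies the constraints, has $\varphi^{(k)}(0)=f^{(k)}(y)$, and has seminorm at most $L+C\kappa(y)$. By homogeneity, (6) holds with an extra term $C\kappa(y)\omega^J$. It remains to bound $\lambda\int Wq_y$. For $w=\operatorname{soft}(t,a)$,

$$\varepsilon|w|\le2wt+2(\varepsilon-a)_+^2,$$

as one sees by separating the cases $|t|\ge\varepsilon/2$ and $|t|<\varepsilon/2$. Therefore

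$$\lambda\varepsilon\int_{|v|\le g/2}|W|\le2\lambda(s+e_1)+2\lambda s\le4\omega^J.$$

By (8), $\lambda|\int Wq_y|\le C\kappa(y)\omega^J$. ∎

**LEMMA 5:** Under (H1), $\varepsilon_n\to0$ and $\varepsilon_n/2\le\hat\varepsilon\le2\varepsilon_n$ a.co. Moreover $\omega(\hat\nu,s)/\omega(\nu_n,s)\to1$ a.co., uniformly for $s\asymp\log n$.

**PROOF:** For each $t>0$, $\Psi_{\nu_n}(t)$ is a positive multiple of $n$. Hence $\varepsilon_n\to0$.

Fix $\zeta\in(0,1/2)$. The points at which $a\mapsto\nu_n[0,a]$ crosses the integers give $O(n)$ initial intervals, open or closed, such that each $[0,a]$ lies between two of them whose masses differ by at most $1$. Bernstein's inequality for these intervals shows that, a.co.,

$$|\hat\nu[0,a]-\nu_n[0,a]|\le\zeta\,\nu_n[0,a]+C_\zeta\log n\quad\text{for all }a.$$

Since $\Psi_\nu(t)=2\int_0^{t}(t-a)\,\nu[0,a]\,da$ for $t\ge0$, we get

$$|\Psi_{\hat\nu}(t)-\Psi_{\nu_n}(t)|\le\zeta\Psi_{\nu_n}(t)+C_\zeta t^2\log n .$$

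Taking $t=2\varepsilon_n$ and $t=\varepsilon_n/2$, and using (3), gives the bounds on $\hat\varepsilon$.

By Lemma 1(i) and (iv), both suprema may be restricted, up to a factor $1+o(1)$, to functions with $\int\psi^2=o(1)$. For such functions, $|I_{\hat\nu}(\psi)-I_{\nu_n}(\psi)|\le\zeta I_{\nu_n}(\psi)+o(s)$. As $\zeta$ is arbitrary, Lemma 1(iii) gives the result. ∎

We now finish the proof of Theorem 1. Apply Lemma 4 with $s=s_0$ and a large constant $z$, and sum over the tables. On any grid of $O(n)$ points determined by the table, we obtain a.co.

$$|T_k(y;s_0)-f^{(k)}(y)|\le C\hat g^{\beta-k}\qquad(0\le k\le m).\tag{9}$$

By (4), this applies to $G$. So the last two terms of (5) are $o(\hat\varepsilon)$, while $r_n(\hat\nu)\asymp\hat\varepsilon$ by Lemma 1. Also $\hat B=B+o(1)$, and hence $\hat s=(2B+o(1))\log(n/\tilde g)$.

Next apply Lemma 4 with $k=0$ and $z=1+\eta/2$, to all points of $G$ and to the $O(\log n)$ integers $s$ of this size. For each table, the total probability is at most

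$$C(\log n)^2\,\tilde g^{-1}(\tilde g/n)^{1+\eta/2}\le C(\log n)^2n^{-1-\eta/2}.$$

This remains summable after multiplication by the number of tables. By Lemma 3 and Lemma 1(iii), the first term of (5) is thus a.co. at most $(1+\eta/2+o(1))\,r_n(\hat\nu)$. This proves (i). Part (ii) follows from (i), with a smaller $\eta$, and Lemmas 1 and 5. ∎

**REMARK 1:** Assume (H1). For arbitrary $h,g>0$, the number

$$t=Ah^\alpha+g^\beta+\sqrt{\frac{\log n}{ng\phi(h)}}$$

satisfies $t^{1/\beta}\Psi_{\nu_n}(t)\ge gn\phi(h)(t-Ah^\alpha)^2\ge\log n$. Hence $r_n(\nu_n)\le Ct$ for all bandwidths at once. Under the missingness assumption of Mekkaoui et al. (2023), $\phi(h)\ge\phi_{\theta,x}(h)/C$ for small $h$. Thus $\hat f$ satisfies (1) with the first power of the response bandwidth in the denominator.

**REMARK 2:** If $\beta\le1$, a feasible function with value $r>0$ at $0$ dominates $(r-L|v|^\beta)_+$, which itself has seminorm at most $L$. Therefore $r=r_n(\nu_n)$ is the solution of

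$$\frac{4\beta^2L^{-1/\beta}}{(\beta+1)(2\beta+1)}\;n\,\mathbb E\Big[\delta_1\big(r-A|U_1|^\alpha\big)_+^{2+1/\beta}\Big]=2B\log\frac n{g_n}.$$

For $\alpha=\beta=1$ and $\phi(h)\sim ph$, this reads $npr^4/(6AL)\sim\frac52B\log n$. This is the formula in Section 1.

**REMARK 3:** If $(U_i,\delta_i)$ is stationary and ergodic, with $\phi(h)>0$ for all $h>0$, then $\hat\varepsilon\to0$ almost surely by the ergodic theorem. Theorem 1(i) then gives $\limsup_n\sup_S|\hat f-f|/r_n(\hat\nu)\le1$ almost surely, without any condition on conditional small ball probabilities.

### 4.2. Conditional mode estimation

**(H3)** The function $f$ has a unique maximiser $M$ on $S$, interior to $S$. For some even integer $j$ with $2\le j\le\beta$, $f$ is $C^j$ near $M$, $f^{(l)}(M)=0$ for $1\le l<j$, and $b:=-f^{(j)}(M)>0$.

Under (H3), $M$ is a simple zero of $f^{(j-1)}$. The estimator locates this zero in four steps.

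1. Let $M^0$ maximise $T_0(\cdot;s_0)$ over $G$.
2. Let $\hat\jmath$ be the least $l\in\{2,\dots,m\}$ with $|T_l(M^0;s_0)|>\sqrt{\tilde g}$. If there is none, let $\hat\jmath=m+1$.
3. Put $d=\tilde g^{\beta-\hat\jmath+1}$. Let $M^1$ minimise $|T_{\hat\jmath-1}(y;s_0)|$ over the points $y\in S\cap d\mathbb Z$ with $|y-M^0|\le\sqrt{\tilde g}$.
4. If $\hat\jmath=m+1$, put $\widehat M=M^1$. Otherwise put

$$\widehat M=M^1-\frac{T^*_{\hat\jmath-1}\big(M^1;\lceil2\hat B\log n\rceil\big)}{T_{\hat\jmath}(M^0;s_0)}.$$

The starred statistic uses the fact that the lower derivatives also vanish at $M$. For $j<\beta$, define

$$r_n^*(\nu)=b^{-1}\,\omega^*_{j-1}(\nu,2B\log n).$$

By Lemma 1, $r_n^*(\nu)\asymp g(\nu,\log n)^{\beta-j+1}$.

**THEOREM 2:** Assume (2), (H2) and (H3) with $j<\beta$, and let $\eta>0$.

(i) There is $\varepsilon_0>0$ such that

$$\sum_n\mathbb P\big(\hat\varepsilon\le\varepsilon_0,\ |\widehat M-M|>(1+\eta)\,r_n^*(\hat\nu)\big)<\infty .$$

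(ii) If (H1) also holds, then

$$\sum_n\mathbb P\big(|\widehat M-M|>(1+\eta)\,r_n^*(\nu_n)\big)<\infty.$$

If instead $j=\beta$, both statements hold with the thresholds $C\hat g$ and $Cg_n$ respectively.

**PROOF:** By (4), all the grids involved have $O(n)$ points, so we may assume (9) on them. By (H3), $f(M)-f(y)\asymp|y-M|^j$ on $S$. Comparing $M^0$ with the grid point nearest to $M$ gives $|M^0-M|^j\le C(\hat g^\beta+\Delta^j)$. Hence $|M^0-M|\le C\hat g$.

For $2\le l<j$, it follows that $|T_l(M^0;s_0)|\le C\hat g<\sqrt{\tilde g}$. If $j<\beta$, then $j\le m$ and $T_j(M^0;s_0)=-b+o(1)$. If $j=\beta$, then $j=m+1$. In both cases $\hat\jmath=j$.

On the window of Step 3,

$$f^{(j-1)}(y)=-(b+o(1))(y-M).\tag{10}$$

This window contains a point of $d\mathbb Z$ within $d$ of $M$. So (9) and (10) give $|M^1-M|\le Cd$, which settles (i) when $j=\beta$.

Let $j<\beta$ and $k=j-1$. For $|y-M|\le Cd$ and $1\le l\le j-2$,

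$$|f^{(l)}(y)|\,\hat g^{\,l-\beta}\le Cd^{\,j-l}\hat g^{\,l-\beta}\le C\hat g^{(\beta-j)(j-l-1)}.$$

Thus $\kappa(y)=o(1)$.

For each table, only a bounded number of points of $d\mathbb Z$ lie within $Cd$ of $M$. Apply the starred part of Lemma 4 to these points, with $z=1+\eta/2$ and all integers $s=(2B+o(1))\log n$. The probability for each table is $O(n^{-1-\eta/2}\log n)$. Summing over the tables and using Lemma 3, we obtain a.co.

$$\big|T^*_{j-1}(M^1;\lceil2\hat B\log n\rceil)-f^{(j-1)}(M^1)\big|\le(1+\eta/2+o(1))\,b\,r_n^*(\hat\nu).$$

Inserting this and (10) into Step 4 gives

$$|\widehat M-M|\le(1+\eta/2+o(1))\,r_n^*(\hat\nu)+o(d).$$

Since $d\asymp r_n^*(\hat\nu)$, (i) follows. Lemma 5 then gives (ii) in both cases. ∎

For example, assume (H1) with $\phi(h)\asymp h$, and let $\alpha=1$, $\beta=8$ and $j=4$. Then $r_n^*(\nu_n)\asymp(\log n/n)^{1/5}$. The $j$-th root of the optimal density rate is only $(\log n/n)^{2/25}$.

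## 5. Asymptotic optimality

### 5.1. Lower bounds at a fixed model

In this subsection the data are i.i.d., and the law of $(X,\delta)$ is fixed and satisfies (H1). Under $\mathbb P_F$, the response given $(X,\delta)$ has density $f_U$. Estimators may use the law of $(X,\delta)$.

Let $f^\circ$ be a probability density with $[f^\circ]_{S'}<L$, bounded away from zero on a compact interval $K$ disjoint from $S'$. We consider two cases.

(a) The maximum $B^\circ>0$ of $f^\circ$ over $S$ is attained on a whole subinterval.

(b) The density $f^\circ$ satisfies (H3) with $j<\beta$, and is a polynomial of degree at most $m$ near its mode.

Such densities exist for every $L$. On $S'$, take a small constant in case (a). In case (b), take $B-b(y-M)^j/j!$ with $B$ and $b/B$ small.

**THEOREM 3:** Let $0<c<1$ and $\xi>0$.

In case (a), for every sequence of estimators $\bar f_n$ there is a model $F$ satisfying (H2), with $\sup_u\|f_u-f^\circ\|\le\xi$, such that

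$$\sum_n\mathbb P_F\Big(\sup_S|\bar f_n-f|>c\,r_n(\nu_n)\Big)=\infty .$$

In case (b), for every sequence of estimators $\bar M_n$ there is a model $F$ satisfying (H2) and (H3), with the same $j$ and with $\sup_u\|f_u-f^\circ\|\le\xi$, such that

$$\sum_n\mathbb P_F\big(|\bar M_n-M|>c\,r_n^*(\nu_n)\big)=\infty .$$

The model $F$ does not depend on $n$, and the rates are computed with its own $B$ and $b$.

**PROOF:** Call a model *regular* if it meets three conditions.

- It has $[f]_{S'}<L$ and $\inf_u\inf_Kf_u>0$, and every $f_u$ equals $f^\circ$ outside $S'\cup K$.
- For some $\tau>0$, $|f_u-f|\le(a(u)-\tau)_+$ on $S'$ for all $u$.
- In case (a), $f=B^\circ$ on an open interval $V\subset S$. In case (b), (H3) holds with the given $j$, and on an open interval $V\subset S$ containing $M$, $f$ is a polynomial of degree at most $m$ with $f^{(j)}\le-b/2$.

The model $F^0$ with $f_u\equiv f^\circ$ is regular. The distance between two models is

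$$\sup_u\|f_u-f'_u\|+\|f-f'\|_{C^m(S')},$$

with $|M-M'|$ added in case (b); here primes mark the second model. Write $\mathrm{err}_n$ for the error of the given estimator. Let $\rho_n(F)$ be $r_n(\nu_n)$ computed with $B^\circ$ in case (a), and $r_n^*(\nu_n)$ computed with the $B$ and $b$ of $F$ in case (b). The theorem follows by iterating the next lemma.

**LEMMA 6:** Let $F$ be regular, $0<c'<1$ and $n_0\ge1$. Arbitrarily close to $F$ there is a regular model $F'$ such that, for some finite set $\mathcal N\subset[n_0,\infty)$,

$$\sum_{n\in\mathcal N}\mathbb P_{F'}\big(\mathrm{err}_n>c'\rho_n(F)\big)>2 .$$

**PROOF:** Choose $\eta\in(0,1/2)$ with $(1-2\eta)(1-\eta)>c'$. Let $N\to\infty$ and $\mathcal N=\{n:N-N/\log N\le n\le N\}$. Since $\nu_n=(n/N)\nu_N$, Lemma 1(iii) gives $\rho_n/\rho_N\to1$ uniformly on $\mathcal N$.

In case (a), write $B=B^\circ$ and take $k=0$ and $s=2B\log(N/g_N)$. In case (b), use the starred problem with $k=j-1$ and $s=2B\log N$. Let $g=g(\nu_N,s)\asymp g_N$.

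*Step 1: the bump.* For a large fixed $R$, there is a function $\psi$ that is feasible on $\mathbb R$, is supported in $[-Rg,Rg]$, is a polynomial of degree at most $m$ near $0$, and satisfies

$$\psi^{(k)}(0)\ge(1-\eta)\,\omega(\nu_N,s).$$

To construct it, start from a maximiser on $[-Rg,Rg]$. Replace $\psi^{(m)}(v)$ by $\psi^{(m)}(\operatorname{soft}(v,t))$, keeping the derivatives at $0$ up to order $m$. This does not increase the seminorm, and the change tends uniformly to $0$ as $t\to0$. Multiply by a factor close to $1$ to restore feasibility, and apply Lemma 1(iv).

*Step 2: perturbations of $f$.* In case (a), place $Q=\lfloor g^{\eta-1}\rfloor$ equally spaced points $y_l$ in the middle third of $V$, and put

$$p_{l,\pm1}(y)=\pm(1-2\eta)\psi(y-y_l).$$

In case (b), let $Q=1$. Define $M_\pm\in V$ by $f^{(j-1)}(M_\pm)=\mp(1-2\eta)\psi^{(j-1)}(0)$, and put

$$p_{1,\pm1}(y)=\pm(1-2\eta)\psi(y-M_\pm)-q_{M_\pm}(y-M_\pm).$$

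Then $M_\pm-M=\pm(1-2\eta+o(1))\psi^{(j-1)}(0)/b$. As in the proof of Theorem 2, $\kappa(M_\pm)=o(1)$.

In both cases put $p_{l,0}=0$. By (8), each perturbation has seminorm at most $(1-2\eta)L+o(1)$. By convexity, (3) and (8), its $I_{\nu_N}$-value is at most

$$(1-2\eta)I_{\nu_N}(\psi)+2\eta\,I_{\nu_N}\big(q_{M_\pm}/(2\eta)\big)\le(1-2\eta+o(1))s,$$

where the second term is absent in case (a).

*Step 3: the models.* For $t\in\{-1,0,1\}$, set

$$w_{l,t}(u,y)=\operatorname{soft}\big(p_{l,t}(y),(a(u)-\tau')_+\big).$$

By dominated convergence, $\tau'\in(0,\tau/2)$ can be chosen, depending on $N$, so that

$$N\,\mathbb E\Big[\delta\int w_{l,t}(U,y)^2dy\Big]\le(1-\eta)s.\tag{11}$$

For $\sigma\in\{-1,0,1\}^Q$, define the model $F_\sigma$ by

$$f_u^\sigma=f_u+\sum_{l=1}^Q\Big(w_{l,\sigma_l}(u,\cdot)-\frac{\mathbf 1_K}{|K|}\int w_{l,\sigma_l}(u,y)\,dy\Big).$$

The changes are uniformly $o(1)$. On $S'$ they occur only where $a(u)\le\tau$ and $f_u=f=B+o(1)$. So each $f_u^\sigma$ is a density.

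We check that $F_\sigma$ is regular. On $S'$ its target is $f^\sigma=f+p$, where $p=\sum_lp_{l,\sigma_l}$. The supports of the summands are separated by distances much larger than $g$, so $[p]_{\mathbb R}\le(1-\eta)L$ by Lemma 1(i). Moreover, $f^{(m)}$ is constant on $V$, the support of $p$ stays away from the ends of $V$, and $\|p^{(m)}\|=o(1)$. Hence

$$[f^\sigma]_{S'}\le\max\{(1-\eta)L,\ [f]_{S'}+o(1)\}<L.$$

Since $\|p\|\le\tau-\tau'$, we also have on $S'$

$$|f_u^\sigma-f^\sigma|\le(a(u)-\tau)_++\min\{\|p\|,(a(u)-\tau')_+\}\le(a(u)-\tau')_+ .$$

In case (a), take as the new $V$ a subinterval that misses all the supports.

In case (b), for $\sigma=\pm1$, the derivatives of $f^\sigma$ of orders $1,\dots,j-1$ vanish at $M_\pm$ by construction. Its $j$-th derivative is negative on $V$, since $\|p^{(j)}\|=O(g^{\beta-j})$. On $S\setminus V$, $f^\sigma=f$ stays below $B$ by a fixed amount. So $M_\pm$ is its unique mode, and $f^\sigma$ is a polynomial of degree at most $m$ near $M_\pm$.

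Thus every $F_\sigma$ is regular, and its distance from $F$ tends to $0$ uniformly in $\sigma$.

*Step 4: likelihood ratios.* Let $\sigma\in\{-1,1\}^Q$. Let $\sigma^l$ be $\sigma$ with coordinate $l$ reversed, and let $\sigma^{l,0}$ be $\sigma$ with that coordinate set to $0$.

Relative to $F_{\sigma^{l,0}}$, one observation from $F_\sigma$ or $F_{\sigma^l}$ has likelihood ratio $1+\delta h(U,Y)$. Under $F_{\sigma^{l,0}}$,

$$\mathbb E[\delta h]=0,\qquad\|h\|=o(1),\qquad N\,\mathbb E[\delta h^2]\le(1-\eta+o(1))\,s/B.$$

The last bound follows from (11). The correction on $K$ is negligible because $(\int w)^2\le2Rg\int w^2$.

For $n\le N$, the log-likelihood ratio therefore has mean at least $-(1-\eta+o(1))s/(2B)$ and variance $O(\log N)$. By Chebyshev's inequality, with probability at least $3/4$ under $F_{\sigma^{l,0}}$, both likelihood ratios exceed

$$\pi_N=N^{-\eta/2}\exp\big(-(1-\eta)s/(2B)\big).$$

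In both cases, $Q\pi_N\ge C^{-1}N^{-1+\eta/2}$.

*Step 5: decoding.* Let $\hat\sigma_l$ be the sign of $\bar f_n(y_l)-B$ in case (a), and the sign of $\bar M_n-M$ in case (b), with $\operatorname{sign}0=1$. Under any $F_\sigma$, a wrong sign at a non-zero coordinate forces $\mathrm{err}_n>c'\rho_n(F)$ for $n\in\mathcal N$.

Suppose that the sum in the lemma is at most $2$ for every $F_\sigma$. Fix $\sigma\in\{-1,1\}^Q$ and $l$. For all but at most four $n\in\mathcal N$, the event $\hat\sigma\in\{\sigma,\sigma^l\}$ then has probability at least $1/2$ under $F_{\sigma^{l,0}}$. For these $n$, Step 4 gives

$$\mathbb P_{F_\sigma}(\hat\sigma=\sigma^l)+\mathbb P_{F_{\sigma^l}}(\hat\sigma=\sigma)\ge\pi_N/4 .$$

Sum over $n$ and $l$, and average over $\sigma\in\{-1,1\}^Q$. For fixed $\sigma$, the events $\{\hat\sigma=\sigma^l\}$ are disjoint and each forces an error. Hence

$$4\ge(|\mathcal N|-4)\,Q\pi_N/4.$$

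The right side tends to infinity, a contradiction. ∎

To finish the proof of Theorem 3, fix $c'\in(c,1)$ and a small $\xi_0\le\xi$. Starting from $F^0$, use Lemma 6 to obtain regular models $F^i$ and disjoint finite sets $\mathcal N_i$ with

$$\sum_{n\in\mathcal N_i}\mathbb P_{F^i}\big(\mathrm{err}_n>c'\rho_n(F^{i-1})\big)>2 .$$

With its thresholds fixed, this sum is lower semicontinuous in the model. Indeed, convergence in our distance implies convergence of the targets, and convergence of the laws in total variation, because the models agree outside $S'\cup K$. So the sum exceeds $1$ within some distance $\xi_i>0$ of $F^i$. Choose $F^{i+1}$ within $2^{-i-1}\min(\xi_0,\dots,\xi_i)$ of $F^i$.

The models converge to a model $F$ that lies within $\xi_i$ of every $F^i$ and satisfies (H2). In case (b), the derivatives of $f$ of orders $1,\dots,j-1$ vanish at the limit of the modes. For small $\xi_0$, $f^{(j)}<0$ on the interval $V$ of $F^0$, and the values of $f$ on $S\setminus V$ are smaller than its value at that limit. So (H3) holds.

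Finally, $B$ and $b$ vary arbitrarily little along the construction when $\xi_0$ is small. By Lemma 1(iii), $c'\rho_n(F^{i-1})$ is then at least $c$ times the rate of $F$. Each $\mathcal N_i$ contributes more than $1$ to the series in the theorem, which therefore diverges. ∎

**REMARK 4:** Suppose that $\alpha,\beta\le1$, in case (a). At each stage all the $f_u$ equal $B^\circ$ on $V$, and bumps from different stages have disjoint supports. The map $\operatorname{soft}$ is $1$-Lipschitz in each argument, so the seminorm estimate of Step 3 applies to every $f_u$, uniformly in $u$. The limiting model therefore satisfies

$$|f_u(y)-f_{u'}(y')|\le A|u-u'|^\alpha+L|y-y'|^\beta\qquad(y,y'\in S').$$

Hence the constant of Theorem 1(ii) is also exact under this joint Hölder condition, which is the form used by Mekkaoui et al. (2023). For other exponents, and for the mode, exactness refers to the classes (H2) and (H3), which impose smoothness in $y$ only at the curve $x$. No lower bound is claimed for the mode when $j=\beta$.

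### 5.2. Confidence bands

Let $\hat r_n$ and $\hat r_n^*$ be $r_n(\hat\nu)$ and $r_n^*(\hat\nu)$ with $B$, $j$ and $b$ replaced by $\hat B$, $\hat\jmath$ and $|T_{\hat\jmath}(M^0;s_0)|$. Both can be computed from the data.

**COROLLARY 1:** Assume (2), (H2) and $\hat\varepsilon\to0$ a.co., which holds under (H1). For every $\eta>0$, the band $\hat f\pm(1+\eta)\hat r_n$ contains $f$ on all of $S$ almost completely. If (H3) holds with $j<\beta$, the interval $\widehat M\pm(1+\eta)\hat r_n^*$ contains $M$ almost completely.

**PROOF:** The proofs of Theorems 1 and 2 show that, a.co., $\hat B\to B$, and under (H3) also $\hat\jmath=j$ and $|T_{\hat\jmath}(M^0;s_0)|\to b$. By Lemma 1(iii), the substitutions change the radii by a factor tending to $1$ a.co. Apply part (i) of each theorem with $\eta/2$. ∎
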